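\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Contesting Individual Probability Forecasts in Different Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contestable model, as defined by Roth, Tolbert and Weinstein, is a forecaster of individual probabilities that anyone may challenge by naming a group on which it is wrong on average. The model either rejects the challenge, because the error is below a tolerance $\tau$, or accepts it and corrects itself. Their construction accepts at most $C=O(1/\tau^2)$ challenges. We ask how much the forecasts that survive a collection of challenges must depend on the order in which the challenges were heard. We show that every contestable model, whatever its update rule and even if it knows the data distribution, can be led by two orderings of the same challenges to final models with mean squared disagreement $\Omega(\min\{1,1/(\tau\sqrt C)\})$. Any model with the original guarantees therefore exhibits predictive multiplicity that does not shrink as the data grow. The bound is tight: reducing the disagreement to $\delta$ costs $\Theta(1/(\tau^2\delta^2))$ accepted challenges. We also give a tight bound for challenges that take the form of rival models. Finally, no finite $C$ protects individuals: there is always a collection of challenges for which almost everyone is assigned a probability near $0$ under one ordering and near $1$ under another.
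\end{abstract}

\section{Introduction}

An insurer publishes a model of the probability that each of its customers will die within a year. A union points out that the model overstates mortality among night shift workers. The insurer checks its records, agrees, and corrects the model. A patients' association then raises a similar objection, and then a city council does. Some objections that were dismissed earlier are raised again against the corrected model. Eventually none succeeds, and the model that remains sets Alice's premium. Would she have paid the same premium if the city council had written first?

\citet{RTW} proposed this kind of process as part of an answer to the \emph{predictive multiplicity} problem \citep{Breiman,Marx}, which is that models equally well supported by the data can make very different predictions about individuals. They showed that when two models disagree substantially, the region of disagreement can be used to falsify and improve one of them. They then built \emph{contestable models}, which can hear exponentially many objections using a single dataset. An objection is a group of individuals. It is rejected only if the model's error on the group, weighted by the size of the group, is at most a tolerance $\tau$, which tends to zero as the dataset grows. Each accepted objection reduces squared error by $\Omega(\tau^2)$. Only $O(1/\tau^2)$ objections are ever accepted, so the model stays small and is rarely revised, however long it lives.

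A model that has survived every objection has a good claim to be used. But if the same data and the same objections could have produced a quite different survivor, then multiplicity has returned, and an accident of scheduling decides among the candidates. It is not surprising that one particular update rule has this defect. Our question is whether the guarantees of \citet{RTW} can be strengthened to exclude it, by any update rule, and at what cost.

\subsection{Our Results}

Fix a collection of groups. An \emph{agenda} is an ordering of the collection. We submit the groups in this order, returning to the top after each acceptance, until all of them have been rejected by one and the same model. We call this the \emph{settled} model. The contestable model may be randomized, may remember everything it has seen, and may know the distribution exactly. We require only that its forecasts be computed from its initial model and the groups it has accepted, and that it accept at most $C$ times.

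\begin{enumerate}
\item \textbf{A lower bound (Theorem \ref{thm:lower}).} For every such model with tolerance $\tau$, there are agendas for a single collection whose settled models have mean squared disagreement
\[
\Omega\left(\min\left\{1,\frac{1}{\tau\sqrt C}\right\}\right).
\]
There can be arbitrarily many of these models, and their accuracies can be arbitrarily close. When $C=O(1/\tau^2)$, as in Theorem 5.1 of \citet{RTW}, they differ by a constant on a constant fraction of the population, no matter how much data is available.

\item \textbf{A matching procedure (Theorem \ref{thm:upper}).} A rule that slightly shrinks its earlier corrections whenever it makes a new one attains this bound. So guaranteeing disagreement at most $\delta$ takes $\Theta(1/(\tau^2\delta^2))$ acceptances.

\item \textbf{Rival models (Theorem \ref{thm:rivals}).} Suppose that the objections are competing models, and that we promise only to have squared error within $\gamma$ of each rival that we reject. Then guaranteeing disagreement at most $\delta$ takes $\Theta(1/\gamma+1/\delta^2)$ acceptances.

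\item \textbf{Individuals (Theorem \ref{thm:individual}).} For every finite $C$ there is a collection for which almost every individual receives a forecast of at most $7\tau$ under one agenda and at least $1-7\tau$ under another.
\end{enumerate}

The first result is our main contribution. The procedure in the second is a standard optimization method, and its role is to show that the lower bound cannot be improved.

\subsection{Discussion}

\paragraph{Does This Contradict Reconciliation?} It does not. Anyone who held two of our settled models could reconcile them, using a disagreement region that was not among the objections raised. But a deployed model lives through only one history. The model that another agenda would have produced is not there to contest it.

\paragraph{Why Count Acceptances?} A model that may consult every group ever submitted can be refit to all of them, and then order plays no role. Such a model grows with the number of objections, which may be exponential. Alternatively, we could sort the objections alphabetically and start over whenever a new one arrives. This keeps each model small, but later arrivals keep displacing earlier ones. The bound $C$ expresses the promise that makes contestable models attractive, namely that neither their size nor the number of their revisions grows with their lifetime.

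\paragraph{Why Isn't Averaging Enough?} Averaging $1/\delta$ independent copies of a bounded model reduces its variance to $O(\delta)$. This suggests that $1/(\tau^2\delta)$ groups should suffice. The true answer is larger by another factor of $1/\delta$, because a contestable model never knows whether more objections are coming. In our construction the evidence drifts slowly, and an order independent model must rebuild its average about $1/\delta$ times.

\paragraph{How Large Are the Examples?} The bounds are worst case, and we have not optimized their constants, which are very large. When $C=O(1/\tau^2)$, the lower bound uses $O(C)$ groups. In general it uses $C\cdot2^{O(1+\tau^2C)}$ groups, which is in keeping with the exponential lifetimes that contestable models are designed for. For deterministic models that keep no record of rejected objections, $2C$ groups always suffice (Corollary \ref{cor:prune}).

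\subsection{Additional Related Work}

The closest work is that of \citet{RTW}. Their reconciliation procedure has been extended to downstream decisions \citep{Du}, evaluated in practice \citep{Behzad}, and applied repeatedly to pairs from a set of models \citep{Haghighat}. \citet{Chou} find experimentally that its outcome is affected by an adversarial choice of partner. Contestation is closely related to multicalibration, multiaccuracy and bias bounties \citep{HKRR,Kim,Bounties}. Nearly tight sample complexity bounds are now known for multicalibration and for calibrated multiaccuracy \citep{Collina,Lu}. Those lower bounds concern scarce data, whereas ours hold when the distribution is known. We know of no earlier lower bound on the order dependence of contestable models.

\citet{Eaton} prove upper bounds on the mean squared disagreement between independently trained models, including models trained by gradient boosting. Replicability \citep{Impagliazzo} asks for identical outputs on independent samples. In both settings the class of features is fixed in advance. Our Algorithm \ref{alg:shrink} is the method of \citet{FW} with a fixed step, and its acceptance test is the usual duality gap \citep{Jaggi}. When the best direction can be chosen at each step, that method's iteration count is inversely proportional to the target gap, and this is optimal \citep{Jaggi}. Our lower bound is inverse quadratic in the gap, and it covers arbitrary nonlinear uses of the accepted groups. For a single run of boosting, an inverse quadratic dependence on the weak learner's advantage goes back to \citet{Freund}.

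Dependence on the order of evidence is a classical concern about Jeffrey's rule \citep{DZ} and in inductive inference \citep{OSW}. Our proof borrows three ideas. Waiting until a learner has stopped changing its mind is the locking sequence argument of \citet{BB}. Our distribution is a broadcast process on a tree, and the link between such processes and flows is developed by \citet{EKPS}. Correlating a function with likelihood scores, to find out which inputs it relies on, is the device behind the Cram\'er--Rao inequality and fingerprinting lower bounds \citep{BUV,LT}.

\section{Basic Settings and Definitions}

Individuals have features $x$ in a discrete domain $\cX$ and outcomes $y\in\{0,1\}$, drawn from a distribution $\cD$. Unless we say otherwise, expectations are over a fresh individual. We write $\|f\|^2=\E[f(x)^2]$, and $\mu(S)$ for the mass of $S\subseteq\cX$.

A \emph{model} is a function $f:\cX\to\R$. We allow values outside $[0,1]$ because the patches of \citet{RTW} are not truncated; this only strengthens our lower bounds. The \emph{Brier score} of $f$ is $B(f)=\E[(f(x)-y)^2]$. We measure disagreement by $\|f-f'\|^2$, and also by the mass of
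\[
U_\epsilon(f,f')=\{x:|f(x)-f'(x)|>\epsilon\}.
\]
A \emph{group} is a function $g:\cX\to\{0,1\}$, and $\one$ is the group that contains everyone. The error of $f$ on $g$ is
\[
\err(f,g)=\E[g(x)(y-f(x))].
\]

\begin{definition}[Contestable Model]
A \emph{contestable model} is a possibly randomized procedure that maintains a current model, initially $f_0:\cX\to[0,1]$, and receives groups one at a time. It either \emph{rejects} a group and keeps its current model, or \emph{accepts} it. On accepting, it may replace its current model by any function of $f_0(x)$ and of the values $g(x)$ of the groups accepted so far. Its choices may depend on its whole history, on a dataset, and on $\cD$ itself. It is not told which groups will be submitted in the future.
\end{definition}

\begin{definition}[Soundness]
A run of a contestable model is \emph{$(\tau,C)$-sound} if:
\begin{enumerate}
\item it contains at most $C$ acceptances;
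\item whenever a group $g$ is rejected, the current model $f$ satisfies $|\err(f,g)|\le\tau$; and
\item the current model always has Brier score at most $1$.
\end{enumerate}
The contestable model is \emph{$(\tau,C)$-sound for $K$ contestations} if its run on any adaptively chosen sequence of at most $K$ groups is sound with probability at least $0.99$. We omit $K$ when this holds for every $K$.
\end{definition}

The third condition is automatic for models with values in $[0,1]$, and for procedures that never increase the Brier score. Theorem 5.1 of \citet{RTW} gives a contestable model that uses $n$ samples and is sound for $K$ contestations, with $\tau=\tilde O((\log K/n)^{1/3})$ and $C=O(1/\tau^2)$.

\begin{definition}[Agendas and Hearings]
An \emph{agenda} for a finite nonempty collection $\cG$ is an ordering of $\cG$. In the \emph{hearing} of an agenda, we start the contestable model from its initial state and submit the groups in order, going back to the first group after each acceptance. The hearing ends when the last group is rejected. The current model at that time is the \emph{settled model}.
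\end{definition}

A sound hearing ends within $(C+1)|\cG|$ contestations. Its settled model $f$ satisfies $|\err(f,g)|\le\tau$ for all $g\in\cG$ at once. When we compare several hearings, they may share their dataset and their random coins. Our lower bounds hold whether they do or not.

\begin{definition}[Order Independence]
A contestable model is \emph{$\delta$-order independent} if, for any two agendas for the same collection, with probability at least $0.9$ both hearings end and their settled models satisfy $\|f-f'\|^2\le\delta$.
\end{definition}

\section{A Lower Bound for Every Contestable Model}
\label{sec:lower}

We first describe the argument informally. Each individual has a hidden angle at every node of a tree, and the angles perform a random walk from the root to the leaves. The outcome depends on the angle at the root. Each group is a weak signal, of strength about $\tau$, of the angle at one node. An agenda starts at a leaf and reveals larger and larger subtrees. At most heights the model accepts almost nothing new, so it still relies on the subtree that it came from. An agenda that started in a sibling subtree relies on that sibling.

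Two kinds of noise separate the resulting models. Suppose a model relies on the groups it accepted during the last $p$ fraction of the climb. There are typically about $pC$ of these, so their own noise contributes variance about $1/(\tau^2pC)$. The drift of the angle over that part of the tree contributes variance about $p$. No choice of $p$ brings the sum below $1/(\tau\sqrt C)$. The work is to make this rigorous for models that are arbitrary functions of their groups.

We begin with the agendas, which make sense for any distribution. Take a complete $m$-ary tree of height $H$, where $m\ge2$ and leaves have height $0$. Each node carries $C+1$ groups of its own. Let $\cG_w$ be the set of groups carried by the node $w$ and its descendants. Counting $\one$, there are at most $2(C+1)m^H$ groups, so a sound hearing involves at most
\[
K_0=2(C+1)^2m^H
\]
contestations.

Let $u$ be a leaf with ancestors $u=u_0,u_1,\ldots,u_H$. The agenda $\pi(u,t)$ lists $\one$ and then the blocks
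\[
\cG_{u_0},\quad \cG_{u_1}\setminus\cG_{u_0},\quad\ldots,\quad\cG_{u_t}\setminus\cG_{u_{t-1}},
\]
each in some fixed order. All leaves below a node $v$ of height $t$ give agendas for the same collection $\{\one\}\cup\cG_v$. The hearing of $\pi(u,t-1)$ is an initial segment of the hearing of $\pi(u,t)$. We call the remainder \emph{phase $t$}, and we call the hearing of $\pi(u,0)$ phase $0$. Every group submitted in phases $0,\ldots,t$ lies in $\{\one\}\cup\cG_{u_t}$.

\begin{definition}
Fix an integer $\ell$ with $1\le\ell\le H/2$, and let $t\ge\ell$. A hearing of $\pi(u,t)$ is \emph{quiet} if it is sound, it has at most $100C/H$ acceptances in phase $t$, and it has at most $100C\ell/H$ acceptances in phases $t-\ell+1,\ldots,t$ together.
\end{definition}

\begin{lemma}
\label{lem:quiet}
Fix a contestable model that is $(\tau,C)$-sound for $K_0$ contestations. There is a node $v$ of some height $t\ge\ell$, and a choice of one leaf $u$ below each child of $v$, such that with probability at least $0.9$, at least half of the hearings of the $m$ agendas $\pi(u,t)$ are quiet.
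\end{lemma}

\begin{proof}
Choose a uniformly random leaf $u$ and run the hearing of $\pi(u,H)$ for at most $K_0$ contestations. This run is sound with probability at least $0.99$, and in that case the hearing ends. Let $k_j$ count those of the first $C$ acceptances that occur in phase $j$, so that $\sum_jk_j\le C$ always.

Independently choose $t$ uniformly from $\{\ell,\ldots,H\}$, which has more than $H/2$ elements. The expectation of $k_t$ is at most $2C/H$, and that of $k_{t-\ell+1}+\cdots+k_t$ is at most $2C\ell/H$. By Markov's inequality, the initial segment that forms the hearing of $\pi(u,t)$ fails to be quiet with probability at most $0.01+0.02+0.02=0.05$.

Fix a value $v$ of $u_t$ for which the conditional failure probability is at most $0.05$. Below each child of $v$, choose the leaf with the smallest failure probability. The expected fraction of these $m$ hearings that are not quiet is at most $0.05$. So the fraction exceeds $1/2$ with probability at most $0.1$, whatever the joint distribution of the hearings.
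\end{proof}

Next we define the distribution. It has a signal strength $a\in(0,1/2]$ as a parameter.

\begin{definition}
\label{def:dist}
Let $o$ be the root. The domain is $\cX=\{0,1\}^{\cG_o}$, and the groups carried by the nodes are its coordinate functions. An individual is drawn as follows.
\begin{enumerate}
\item Draw $z_o$ uniformly from $[0,2\pi)$. For every other node $w$, independently draw $\xi_w\sim N(0,1/H)$ and set $z_w=z_{\mathrm{parent}(w)}+\xi_w$.
\item Given the angles $z=(z_w)$, draw the outcome and all coordinates independently, with
\[
\Pr[y=1\mid z]=\frac{1+\cos z_o}{2},\qquad
\Pr[g(x)=1\mid z]=\frac{1+a\cos z_w}{2}\quad\text{if $w$ carries $g$.}
\]
\end{enumerate}
\end{definition}

The angles are drawn afresh for each individual, and they are not part of $x$. We write $\chi_g=2g(x)-1$. Since $z_w-z_o$ is a centered Gaussian of variance at most $1$, independent of $z_o$, every node $w$ satisfies
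\begin{equation}
\label{eq:corr}
\E[\cos z_o\cos z_w]=\tfrac12\E[\cos(z_w-z_o)]\ge\tfrac12e^{-1/2}>0.3.
\end{equation}
The initial model is $f_0\equiv1/2$. The settled model of a sound hearing is therefore a function of at most $C$ coordinates. Our next lemma shows that it must track the hidden angle.

\begin{lemma}
\label{lem:track}
Let $a=30\tau$. If $f$ is the settled model of a sound hearing of an agenda for $\{\one\}\cup\cG_v$, then $\E[f\cos z_v]\ge0.05$.
\end{lemma}

\begin{proof}
Some group $g$ carried by $v$ was never accepted. Given $z$, it is independent of $(f(x),y)$. Hence
\[
a\,\E[(y-f)\cos z_v]=\E[\chi_g(y-f)]=2\,\err(f,g)-\err(f,\one)\le3\tau.
\]
So $\E[(y-f)\cos z_v]\le0.1$. By \eqref{eq:corr}, $\E[y\cos z_v]\ge0.15$.
\end{proof}

If $f$ were a weighted sum of groups, we could now ask where its weight lies. The following lemma assigns such weights to an arbitrary function. For a group $g$ carried by $w$, define its likelihood score
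\[
\sigma_g=\frac{\partial}{\partial z_w}\log(1+a\chi_g\cos z_w)=\frac{-a\chi_g\sin z_w}{1+a\chi_g\cos z_w}.
\]
Given $z$, the scores are independent, and
\begin{equation}
\label{eq:score}
\E[\sigma_g\mid z]=0,\qquad
\E[\sigma_g^2\mid z]=\frac{a^2\sin^2z_w}{1-a^2\cos^2z_w}\le a^2,\qquad
|\sigma_g|\le2a.
\end{equation}

\begin{lemma}
\label{lem:weights}
Fix a node $v$. For $F:\cX\to\R$ and $g\in\cG_o$, let $I_g(F)=-\E[F\sigma_g\sin z_v]$. Then:
\begin{enumerate}
\item $I_g(F)=0$ if $F$ does not depend on the coordinate $g$.
\item $\sum_{g\in N}|I_g(F)|\le a\sqrt{|N|}\cdot\|F-\frac12\|$ for every $N\subseteq\cG_o$.
\item $\sum_{g\in\cG_o}I_g(F)=\E[F\cos z_v]$.
\item $\sum_{g\in\cG_w}I_g(F)=-H\cdot\E[F\xi_w\sin z_v]$ for every proper descendant $w$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows by conditioning on $z$. By \eqref{eq:score}, the random variables $\sigma_g\sin z_v$ have mean zero, are pairwise orthogonal, and have second moment at most $a^2$. Bessel's inequality gives $\sum_gI_g(F)^2\le a^2\|F-\frac12\|^2$. The second claim follows by Cauchy--Schwarz.

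Let $\bar F=\E[F\mid z]$, which is a trigonometric polynomial in the angles. Regard it as a function of the independent variables $z_o$ and $(\xi_w)$. Increasing $z_o$ increases every angle by the same amount. Increasing $\xi_w$ increases exactly the angles at $w$ and its descendants. Differentiating the product formula for $\Pr[x\mid z]$ therefore gives
\[
\frac{\partial\bar F}{\partial z_o}=\sum_{g\in\cG_o}\E[F\sigma_g\mid z],\qquad
\frac{\partial\bar F}{\partial\xi_w}=\sum_{g\in\cG_w}\E[F\sigma_g\mid z].
\]
The function $\bar F\sin z_v$ has period $2\pi$ in $z_o$, so
\[
0=\E\left[\frac{\partial}{\partial z_o}(\bar F\sin z_v)\right]=-\sum_{g\in\cG_o}I_g(F)+\E[F\cos z_v].
\]
This is the third claim. If $w$ is a proper descendant of $v$, then $z_v$ does not depend on $\xi_w$. Gaussian integration by parts gives
\[
H\cdot\E[\xi_w\bar F\sin z_v]=\E\left[\frac{\partial\bar F}{\partial\xi_w}\sin z_v\right]=-\sum_{g\in\cG_w}I_g(F),
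\]
which is the fourth.
\end{proof}

We can think of the weights as a flow that starts at $v$ and ends at the accepted groups. Flow that ends at a group exposes the model to that group's noise. Flow that passes down an edge exposes it to the drift along that edge. We will combine these two exposures into one random variable, which is correlated with the settled model of one quiet hearing and almost uncorrelated with the others. Set
\begin{equation}
\label{eq:params}
\beta=10^{-3},\qquad r=\lceil a\sqrt C\rceil,\qquad \ell=\frac{1800\,r}{\beta^2},\qquad H=2r\ell,\qquad V=202\,r.
\end{equation}

\begin{lemma}
\label{lem:far}
Let $u$ and $u'$ be leaves below different children of a node $v$ of height $t\ge\ell$. Let $f$ and $f'$ be the settled models of quiet hearings of $\pi(u,t)$ and $\pi(u',t)$, and suppose that $\E[f\cos z_v]\ge\beta$. Then
\[
\|f-f'\|^2\ge\frac{\beta^2}{4V},\qquad\text{and}\qquad
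\mu(U_\epsilon(f,f'))\ge\left(\frac{\beta}{16\sqrt V}\right)^4\quad\text{for }\epsilon=\frac{\beta}{4\sqrt V}.
\]
\end{lemma}

\begin{proof}
The outcomes of both hearings are fixed throughout the proof. We ignore the group $\one$, which carries no information. Let $N$ and $N'$ be the sets of groups accepted in phase $t$ of the two hearings. Since the Brier scores are at most $1$, both $\|f-\frac12\|$ and $\|f'-\frac12\|$ are at most $3/2$. Also
\[
\frac32\,a\sqrt{\frac{100C}{H}}\le\frac{15r}{\sqrt H}=\frac\beta4.
\]
So the second part of Lemma \ref{lem:weights} gives
\begin{equation}
\label{eq:last}
\sum_{g\in N}|I_g(f)|\le\frac\beta4,\qquad\sum_{g\in N'}|I_g(f')|\le\frac\beta4.
\end{equation}

Let $Q$ consist of the groups accepted in the first hearing that lie in neither $N$ nor $\cG_{u_{t-\ell}}$. Each was accepted in one of the phases $t-\ell+1,\ldots,t-1$. Hence $Q\subseteq\cG_{u_{t-1}}$ and $|Q|\le100C\ell/H=50C/r$. For each group $g$, let $\lambda_g$ be the fraction of the $\ell$ sets $\cG_{u_{t-1}},\ldots,\cG_{u_{t-\ell}}$ that contain $g$. Define
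\[
W=\frac H\ell\sum_{j=1}^{\ell}\xi_{u_{t-j}}+\sum_{g\in Q}(1-\lambda_g)\sigma_g,\qquad Z=-W\sin z_v.
\]
By the fourth part of Lemma \ref{lem:weights}, every $F:\cX\to\R$ satisfies
\[
\E[FZ]=\sum_g\kappa_gI_g(F),\qquad\text{where}\quad
\kappa_g=\begin{cases}1&g\in Q,\\ \lambda_g&g\notin Q.\end{cases}
\]
The coefficients $\kappa_g$ lie in $[0,1]$. They equal $1$ on $Q\cup\cG_{u_{t-\ell}}$, and they vanish outside $\cG_{u_{t-1}}$.

Every coordinate on which $f$ depends lies in $N\cup Q\cup\cG_{u_{t-\ell}}$. The first and third parts of Lemma \ref{lem:weights}, together with \eqref{eq:last}, give
\[
\E[fZ]=\E[f\cos z_v]-\sum_{g\in N}(1-\kappa_g)I_g(f)\ge\frac{3\beta}4.
\]
Every coordinate on which $f'$ depends lies in $N'$ or in $\cG_{u'_{t-1}}$, and the latter set is disjoint from $\cG_{u_{t-1}}$. So
\[
\E[f'Z]=\sum_{g\in N'}\kappa_gI_g(f')\le\frac\beta4.
\]
Subtracting, we obtain
\begin{equation}
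\label{eq:witness}
\E[(f-f')Z]\ge\frac\beta2.
\end{equation}

It remains to bound the size of $Z$. The first sum in $W$, with its factor $H/\ell$, is a centered Gaussian of variance $H/\ell=2r$ and is determined by $z$. Given $z$, the second sum has at most $50C/r$ independent centered terms, each bounded by $2a$ in absolute value. We have $2r+4a^2\cdot50C/r\le V$. Hoeffding's lemma therefore gives $\E[e^{pW}]\le e^{p^2V/2}$ for all real $p$. It follows that $\E[W^2]\le V$ and $\Pr[|W|>q]\le2e^{-q^2/2V}$. Integrating this tail gives $\E[W^4]\le16V^2$. The same moment bounds hold for $Z$, because $|Z|\le|W|$.

The first conclusion now follows from \eqref{eq:witness} and Cauchy--Schwarz. For the second, let $\alpha=\mu(U_\epsilon(f,f'))$ and note that $\|f-f'\|\le\sqrt{B(f)}+\sqrt{B(f')}\le2$. Split the expectation in \eqref{eq:witness} according to whether $x\in U_\epsilon(f,f')$, and apply H\"older's inequality:
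\[
\frac\beta2\le\epsilon\sqrt V+\|f-f'\|\cdot(\E[Z^4])^{1/4}\alpha^{1/4}\le\frac\beta4+4\sqrt V\,\alpha^{1/4}.
\]
Rearranging gives the stated bound on $\alpha$.
\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Fix $0<\tau\le1/60$ and integers $C\ge1$ and $M\ge2$, and let $\rho=\max\{1,\tau\sqrt C\}$. There is a distribution on a finite domain and a number $K=C^2M^{O(\rho^2)}$ with this property. For every contestable model that starts from $f_0\equiv1/2$ and is $(\tau,C)$-sound for $K$ contestations, there is a collection of at most $CM^{O(\rho^2)}$ groups, and $2M$ agendas for it, such that with probability at least $0.9$, some $M$ of the hearings are sound and every two of their settled models satisfy:
\begin{enumerate}
\item $\|f-f'\|^2\ge c/\rho$, and
\item $\mu(U_\epsilon(f,f'))\ge c/\rho^2$ for $\epsilon=c/\sqrt\rho$.
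\end{enumerate}
\end{theorem}

\begin{remark}
All $M$ models are consistent with every group in the collection, up to the tolerance $\tau$. Their Brier scores lie in $[0,1]$, so by taking $M$ large we find as many of them as we like whose Brier scores are as close as we like. The lower bounds on disagreement do not depend on $M$.

If each acceptance reduces the Brier score by $\Omega(\tau^2)$, as in Theorem 5.1 of \citet{RTW}, then $\rho=O(1)$. The models then disagree by a constant on a constant fraction of the population, and for fixed $M$ this happens within $O(1/\tau^4)$ contestations. More data lowers $\tau$ but leaves these constants unchanged.
\end{remark}

\begin{proof}
Use Definition \ref{def:dist} with $a=30\tau$, $m=2M$, and the parameters \eqref{eq:params}. Then $r\le31\rho$, so $V=O(\rho)$ and $H=O(\rho^2)$. Let $K=K_0$. Lemma \ref{lem:quiet} supplies $2M$ agendas for a collection $\{\one\}\cup\cG_v$, which start below different children of $v$. With probability at least $0.9$, at least $M$ of their hearings are quiet. By Lemma \ref{lem:track}, each of the corresponding settled models has $\E[f\cos z_v]\ge\beta$. Lemma \ref{lem:far} then applies to every pair of them.
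\end{proof}

For a natural class of contestable models, the large tree is needed only to find the example.

\begin{corollary}
\label{cor:prune}
Suppose that the contestable model in Theorem \ref{thm:lower} is deterministic, and that a rejection leaves its entire state unchanged. Then the same $M$ settled models arise from $M$ agendas for a collection of at most $MC$ groups.
\end{corollary}

\begin{proof}
Delete from the $M$ agendas every group that was accepted in none of the $M$ hearings. In each state, the next acceptance is of the first group on the agenda that the model would accept in that state. That group has not been deleted, and it is still first. By induction, each hearing has the same acceptances as before and ends in the same state.
\end{proof}

\section{A Matching Contestation Procedure}
\label{sec:upper}

The patch of \citet{RTW} adds a correction on the contested group and leaves all earlier corrections in place. Algorithm \ref{alg:shrink} instead makes the corrections share a fixed total weight of $1/\tau$. An objection that arrived early can then lose its influence to a better one that arrives later.

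The algorithm takes a function $\psi$, which is either the identity or truncation to $[0,1]$. It accesses the distribution only through tests. A test of a quantity $q$ is \emph{valid} if it answers ``large'' only when $q\ge\theta$ and ``small'' only when $q\le2\theta$. We first assume that valid tests are available, and then implement them with samples.

\begin{algorithm}[H]
\DontPrintSemicolon
Let $\theta=\tau\delta/4$, $\eta=\tau\theta/4$, and $s\equiv0$. The current model is always $f=\psi(f_0+s/\tau)$.\;
\For{each contestation $g$}{
For each $b\in\{-1,+1\}$, test $q_b=\E[(b\,g(x)-s(x))(y-f(x))]$.\;
\eIf{the test of some $q_b$ answers ``large''}{
Accept. For the first such $b$, replace $s$ by $(1-\eta)s+\eta\,b\,g$.\;
}{
Reject.\;
}
}
\caption{Shrink-and-Patch$(f_0,\tau,\delta,\psi)$}
\label{alg:shrink}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Fix any distribution, any $f_0:\cX\to[0,1]$, and any $\tau,\delta\in(0,1]$. If all tests are valid, then Algorithm \ref{alg:shrink} has the following guarantees, however many contestations it receives.
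\begin{enumerate}
\item It accepts at most $64/(\tau\delta)^2$ times, and its Brier score never exceeds $B(f_0)$. If $\psi$ is the identity, each acceptance reduces the Brier score by at least $(\tau\delta)^2/64$.
\item Every rejected group has $|\err(f,g)|\le\tau$.
\item The settled models of any two agendas for the same collection satisfy $\|f-f'\|^2\le\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two hearings in the third conclusion need not answer their tests in the same way. In particular, they may use different datasets.
\end{remark}

\begin{proof}
At all times $s$ is a convex combination of $0$ and of functions $\pm g$ for accepted groups $g$. In particular $|s|\le1$. Define
\[
\phi_y(p)=2\int_y^p(\psi(p')-y)\,dp',\qquad\Phi(s)=\E[\phi_y(f_0+s/\tau)].
\]
For either choice of $\psi$ we have $\phi_y(p)\ge(\psi(p)-y)^2$, with equality when $\psi(p)=p$. So $\Phi(s)\ge B(f)\ge0$ and $\Phi(0)=B(f_0)\le1$. If $\psi$ is the identity, then $\Phi(s)=B(f)$.

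The derivative $\phi_y'(p)=2(\psi(p)-y)$ is $2$-Lipschitz. An acceptance changes the argument of $\phi_y$ by $\eta(bg-s)/\tau$, which has absolute value at most $2\eta/\tau$. So it changes $\Phi$ by at most
\[
-\frac{2\eta}{\tau}q_b+\frac{4\eta^2}{\tau^2}\le-\frac{\theta^2}{2}+\frac{\theta^2}{4}=-\frac{(\tau\delta)^2}{64}.
\]
This proves the first conclusion.

For the second, we claim that $(s/\tau)(y-f)\le1/4$ pointwise. Write $p=s(x)/\tau$. If no truncation occurs, then $p(y-f_0-p)\le(y-f_0)^2/4\le1/4$. If truncation occurs at $1$, then $p>0$ and $y-f\le0$. If it occurs at $0$, then $p<0$ and $y-f\ge0$. This proves the claim. A rejected group has $q_b\le2\theta$ for both signs, so
\[
|\err(f,g)|\le2\theta+\E[s(y-f)]\le\frac{\tau\delta}2+\frac\tau4\le\tau.
\]

For the third, let $s$ and $s'$ be the final states of two hearings for $\cG$. Both lie in the convex hull of $\{\pm g:g\in\cG\}$, and every group in $\cG$ was rejected in both states. Averaging the inequalities $q_b\le2\theta$ gives
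\[
\E[(s'-s)(y-f)]\le2\theta,\qquad\E[(s-s')(y-f')]\le2\theta.
\]
Their sum is $\E[(s'-s)(f'-f)]\le4\theta$. Since $\psi$ is nondecreasing and $1$-Lipschitz, we have $(f'-f)^2\le(f'-f)(s'-s)/\tau$ pointwise. Hence $\|f-f'\|^2\le4\theta/\tau=\delta$.
\end{proof}

The two theorems together determine the cost of order independence.

\begin{corollary}
\label{cor:tight}
Let $0<\tau\le1/60$ and $0<\delta<c$, where $c\le1$ is the constant of Theorem \ref{thm:lower}. The least $C$ for which every distribution and initial model admit a $(\tau,C)$-sound, $\delta$-order independent contestable model is
\[
\Theta\left(\frac1{\tau^2\delta^2}\right).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper} with exact tests. For the lower bound, apply Theorem \ref{thm:lower} with $M=2$. The four agendas form six pairs. So some fixed pair has $\|f-f'\|^2\ge c/\rho$ with probability at least $0.9/6>0.1$. Order independence forces $\rho\ge c/\delta>1$, and hence $\tau\sqrt C\ge c/\delta$.
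\end{proof}

Algorithm \ref{alg:shrink} keeps the exponential lifetime of the original construction. We prove the following simple bound in Appendix \ref{app:data}, and make no attempt to optimize its exponent.

\begin{theorem}
\label{thm:data}
Let $\psi$ be truncation. Answer ``large'' whenever the empirical value of the tested quantity, on one dataset of $n$ i.i.d.\ samples, is at least $3\theta/2$. Suppose that the contestants learn about the dataset only through the algorithm's decisions and models. Then
\[
n=O\left(\frac{\log(2K)}{\tau^4\delta^4}+\frac{\log(1/\zeta)}{\tau^2\delta^2}\right)
\]
samples suffice for all tests in the first $K$ contestations to be valid with probability at least $1-\zeta$.
\end{theorem}

\section{Reconciling with Rival Models}

Contestable models were introduced so that one model could be reconciled with a long sequence of competitors. We can study this use directly. A contestation is now a \emph{rival} $h:\cX\to[0,1]$, and the current model must be a function of $f_0$ and of the accepted rivals. In the definition of $(\gamma,C)$-soundness, we replace the second condition by the modest requirement that $B(f)\le B(h)+\gamma$ whenever $h$ is rejected. Every collection of rivals includes the initial model $f_0$. All other definitions are unchanged.

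\begin{theorem}
\label{thm:rivals}
Let $0<\gamma\le1/250$ and $0<\delta\le1$. The least $C$ for which every distribution and initial model admit a contestable model that is $(\gamma,C)$-sound and $\delta$-order independent against rivals is
\[
\Theta\left(\frac1\gamma+\frac1{\delta^2}\right).
\]
\end{theorem}

\begin{remark}
The reconciliation procedure of \citet{RTW} removes disagreement at the scale $\delta=\alpha\epsilon^2$ between two given models using $O(1/\delta)$ updates. Making the result of many reconciliations independent of their order, at the same scale, takes quadratically more.
\end{remark}

\begin{proof}
For the upper bound, accept $h$ if $B(h)<B(f)-\gamma$ or $\E[(h-f)(y-f)]>\delta/2$. On accepting, move to the most accurate model on the segment from $f$ to $h$. In the first case the Brier score falls by at least $\gamma$. In the second, moving a $\delta/2$ fraction of the way already reduces it by at least $\delta^2/4$. So there are at most $1/\gamma+4/\delta^2$ acceptances. Two settled models $f,f'$ both lie in the convex hull of the collection. Therefore $\E[(f'-f)(y-f)]\le\delta/2$ and $\E[(f-f')(y-f')]\le\delta/2$. Adding these gives $\|f-f'\|^2\le\delta$.

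For the lower bound $\Omega(1/\delta^2)$, use Definition \ref{def:dist} with $a=1/2$, $m=4$, and the parameters \eqref{eq:params}. In the agendas, replace $\one$ by $f_0\equiv1/2$, and replace each other group $g$ by the rival $h_g=\frac12+0.075\chi_g$. This rival carries exactly the same information as $g$. The proofs of Lemmas \ref{lem:quiet} and \ref{lem:far} do not use the content of the second soundness condition, so both lemmas still apply. We need only a replacement for Lemma \ref{lem:track}.

Every model $F$ satisfies
\[
B(F)=\tfrac14+\|F-\tfrac12\|^2-\E[F\cos z_o].
\]
By \eqref{eq:corr}, $\E[\chi_g\cos z_o]\ge0.15$, so $B(h_g)\le\frac14-0.075^2$. Let $f$ be the settled model of a sound hearing for the subtree at $v$. Then $B(f)\le B(h_g)+\gamma$ for $g\in\cG_v$, and hence
\[
\E[f\cos z_o]\ge0.075^2-\gamma\ge\beta.
\]
Because $z_o$ is uniform, the centered Gaussian $z_v-z_o$ is independent of the pair consisting of $z_v\bmod2\pi$ and the coordinates in $\cG_v$. So $\E[f\cos z_o]=\E[\cos(z_v-z_o)]\cdot\E[f\cos z_v]$. The first factor lies in $(0,1]$, and we conclude that $\E[f\cos z_v]\ge\beta$. As in the proof of Corollary \ref{cor:tight}, order independence now forces $\delta\ge\beta^2/(4V)=\Omega(1/\sqrt C)$.

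For the lower bound $\Omega(1/\gamma)$, let $k=\lfloor1/(5\gamma)\rfloor$, and let $x=(j,y)$ be uniform on $\{1,\ldots,k\}\times\{0,1\}$. Let $h_i(x)$ equal $y$ if $j\le i$ and $1/2$ otherwise. Take $f_0=h_0$ and hear the agenda $h_0,\ldots,h_k$. Any function of $h_0,\ldots,h_{i-1}$ is constant on $\{j\ge i\}$. Its Brier score is therefore at least $B(h_i)+1/(4k)>B(h_i)+\gamma$. A sound hearing must accept each of $h_1,\ldots,h_k$.
\end{proof}

\section{Consequences for Individuals}

\citet{RTW} discuss Kasey, an individual on whom two reconciled models still disagree. They observe that such people are few, so we can afford to give them special consideration. Theorem \ref{thm:upper} offers the same reassurance for any two fixed agendas. But Kasey may ask whether \emph{any} agenda would have treated him differently. This resembles the distinction between discrepancy and ambiguity drawn by \citet{Marx}. For Kasey's question, no finite number of acceptances helps. We return to contestation by groups.

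\begin{theorem}
\label{thm:individual}
Fix $\tau,\alpha\in(0,1)$ and an integer $C\ge1$. There is a distribution on a finite domain and a number $K$ with this property. For every contestable model that starts from $f_0\equiv1/2$ and is $(\tau,C)$-sound for $K$ contestations, there is a collection of groups and a list of agendas for it such that, with probability at least $0.9$, the following holds. For every $x$ outside a set of mass at most $\alpha$, one sound hearing settles on a model with $f(x)\le7\tau$, and one settles on a model with $f(x)\ge1-7\tau$.
\end{theorem}

\begin{proof}
Use the tree and agendas of Section \ref{sec:lower}, with $H=101C$, $\ell=1$, $m=2\lceil4^C\ln(2/\alpha)\rceil$ and $K=K_0$. Change the distribution as follows. The outcome $y$ is a uniform bit, and given $y$, each coordinate independently equals $y$ with probability $3/4$.

By Lemma \ref{lem:quiet}, with probability at least $0.9$ we obtain at least $m/2$ quiet hearings for one collection $\{\one\}\cup\cG_v$. Since $100C/H<1$, they accept nothing in their last phase. Their settled models therefore depend on pairwise disjoint sets of at most $C$ coordinates.

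Let $f$ be one of these models, and let $g$ be a group carried by $v$ that its hearing did not accept. Since $\E[g\mid y]=\frac14+\frac y2$, we have
\[
\err(f,g)=\tfrac14\err(f,\one)+\tfrac12\E[y(y-f)].
\]
So $|\E[y(y-f)]|\le5\tau/2$, and in turn $|\E[(1-y)(y-f)]|\le7\tau/2$. It follows that $\E[f\mid y=1]\ge1-5\tau$ and $\E[f\mid y=0]\le7\tau$. In particular, some setting of the coordinates of $f$ gives a value of at least $1-7\tau$, and some setting gives a value of at most $7\tau$.

Given $y$, each of these settings occurs with probability at least $4^{-C}$, and the coordinates of the different models are independent. The mass of the individuals who receive no high forecast, or no low forecast, is therefore at most $2(1-4^{-C})^{m/2}\le\alpha$.
\end{proof}

\section{Conclusion}

We would like a contestable model to answer objections precisely, to be revised rarely, and to reach forecasts that do not depend on who objected first. These goals conflict: the best achievable product of the tolerance and the order dependence is of order $1/\sqrt C$. The guarantees of \citet{RTW} lie at one end of this tradeoff. They give the smallest tolerance that their number of revisions allows, and for that reason they cannot also give vanishing order dependence. A model that makes smaller and more numerous revisions can bring any two agendas into agreement on most of the population, although it cannot protect each individual against every agenda.

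Three questions remain open. Our bounds match for mean squared disagreement, but we have not found the optimal dependence on $\alpha$ and $\epsilon$ when the goal is $\mu(U_\epsilon)\le\alpha$. We do not know how much randomness or memory can save on collections of polynomial size. Finally, we do not know the cost of order independence when the settled model must also be calibrated.

\appendix
\section{Missing Proof From Section \ref{sec:upper}}
\label{app:data}

\begin{proof}[Proof of Theorem \ref{thm:data}]
We use the transcript counting argument of \citet{Holdout} and \citet{Ladder}. Condition on the contestants' random coins, and let $C=\lfloor64/(\tau\delta)^2\rfloor$. Consider a test made during the first $K$ contestations and after at most $C$ acceptances. The function whose mean it tests is determined by the round and sign of the test, together with the rounds and signs of the earlier acceptances. So this function belongs to a set of size at most $(2K+1)^{C+1}$ that does not depend on the dataset.

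Each such function takes values in $[-2,2]$. By Hoeffding's inequality, its empirical mean differs from its true mean by more than $\theta/2$ with probability at most $2e^{-n\theta^2/32}$. Suppose that
\[
n\ge\frac{32}{\theta^2}\left((C+1)\ln(2K+1)+\ln\frac2\zeta\right).
\]
By a union bound, with probability at least $1-\zeta$ no function in the set deviates by more than $\theta/2$. On this event, every test made after at most $C$ acceptances is valid. By the first conclusion of Theorem \ref{thm:upper}, valid tests cannot produce $C+1$ acceptances. Hence all tests in the first $K$ contestations are valid.
\end{proof}

\end{document}
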